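# Structured Loss Minimization for the F-Measure: Worst-Case Regret versus Order of Label Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a structured support vector machine (SSVM) trained for the $F_\beta$-measure can remain from the Bayes classifier when data are unlimited. Dembczyński et al. (2013) proved that SSVMs, unlike the plug-in rule, are inconsistent. We show that the size of this failure depends non-monotonically on the order $t$ of the interactions modeled among the $m$ labels. For $t=1$, the SSVM minimizes the Hamming loss, whatever $\beta$ is, and its worst-case regret is exactly $(1+\beta^2)/(2+\beta^2)$. For assortative pairwise models, and for all orders $2\le t=o(\sqrt m)$, the worst-case regret tends to 1, the largest possible value. For $t/\sqrt m\to\infty$, it falls back to $\max\{(1+\beta^2)/(2+\beta^2),\,(\sqrt{1+\beta^2}-\beta)^2\}$.

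## 1. Introduction

In document indexing, image annotation and other applications of multi-label classification, a predicted label set is commonly judged by the $F_\beta$-measure. Two families of methods address this measure. Plug-in rules estimate probabilities and then compute the best prediction from them (Dembczyński et al., 2011). SSVMs (Tsochantaridis et al., 2005) minimize a convex upper bound on the loss. The latter include RML, whose scores decompose over labels, and SML, which adds assortative pairwise interactions (Petterson & Caetano, 2010; 2011).

The main result of Dembczyński et al. (2013) separates the two families: their plug-in rule is consistent, while RML, SML and the unrestricted SSVM are not. The positive half has since been made quantitative (Nowak-Vila et al., 2019; Zhang et al., 2020). Zhang (2026) has also shown that every consistent convex surrogate for $F_1$ needs $\Omega(m^2)$ scores.

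Less is known about the negative half, which rests on a two-label example with regret at most 0.1. Liu (2007), Nowak-Vila et al. (2022), Mao et al. (2023) and Fei & Luo (2026) study when hinge-type losses are consistent. Waegeman et al. (2014) analyze the worst-case $F_1$-regret of predictions that are optimal for other discrete losses. None of this tells us how much the SSVM loses for $F_\beta$, or whether richer scoring functions help.

We answer both questions for every $\beta>0$ and every interaction order outside the window $t=\Theta(\sqrt m)$. For $F_1$, RML and the unrestricted SSVM both have worst-case regret exactly $2/3$. The scoring functions of SML lie between these two classes, and yet its worst-case regret tends to 1. Thus there are distributions on which the Bayes classifier is almost perfect and every SML solution is almost worthless. The same holds for all orders $2\le t=o(\sqrt m)$, and it stops once $t$ exceeds a sufficiently large multiple of $\sqrt m$.

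## 2. Multi-Label Classification and the $F_\beta$-Measure

Let $m\ge2$ and $\mathcal Y=\{0,1\}^m$. We treat a vector $y\in\mathcal Y$ also as the set of its positive labels. Fix $\beta>0$ and write $b=\beta^2$. The $F_\beta$-measure of a prediction $h$ is

$$F(y,h)=\frac{(1+b)\,|y\cap h|}{b|y|+|h|},\qquad F(\emptyset,\emptyset)=1 .$$

Put $\kappa=1+\max\{b,1/b\}$. Unless both sets are empty,

$$\frac{|y\cap h|}{\max\{|y|,|h|\}}\le F(y,h)\le\frac{\kappa\,|y\cap h|}{\max\{|y|,|h|\}}. \tag{1}$$

As in Dembczyński et al. (2013), the analysis is conditional on an instance, so $P$ denotes a distribution on $\mathcal Y$. Our lower bounds therefore hold already for a one-point instance space. The upper bounds can be integrated over instances when the scores may depend freely on the instance.

The risk of $h$ is $L(h)=1-\mathbb E F(Y,h)$, where $Y\sim P$. Its *regret* is $\mathrm{Reg}(h)=L(h)-\min_{h'}L(h')$. Three constants will appear:

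$$\rho_\beta=\frac{1+b}{2+b},\qquad \sigma_\beta=\big(\sqrt{1+b}-\beta\big)^2,\qquad \rho^*_\beta=\max\{\rho_\beta,\sigma_\beta\}<1 .$$

Note that $\rho_\beta>1/2$. Moreover, $\rho_\beta$ increases with $\beta$, $\sigma_\beta$ decreases, and $\sigma_{1/3}<\rho_{1/3}$. Hence $\rho^*_\beta=\rho_\beta$ for $\beta\ge1/3$.

## 3. Structured Loss Minimization

The SSVM chooses a scoring function $f:\mathcal Y\to\mathbb R$ from a class $\mathcal F$ by minimizing the margin-rescaled hinge risk

$$\tilde L(f)=\mathbb E\Big[\max_{y'}\{1-F(Y,y')+f(y')\}-f(Y)\Big].$$

It predicts a maximizer $h(f)$ of $f$. In case of ties, we take a maximizer with the fewest labels. Choosing $y'=h$ shows that

$$L(h)\le\tilde L(f)\quad\text{for every maximizer } h \text{ of } f. \tag{2}$$

We call $y'$ a *response* to $y$ if it maximizes $f(\cdot)-F(y,\cdot)$. Responses are the most violated constraints of the cutting-plane algorithm.

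For $1\le t\le m$, let $\mathcal F_t$ be the space of polynomials of degree at most $t$ in $y_1,\dots,y_m$. RML uses $\mathcal F_1$, and $\mathcal F_m$ contains all functions on $\mathcal Y$. SML, with all label pairs available, uses the cone $\mathcal F_2^+$ of functions

$$f(y)=w_0+\sum_i w_iy_i+\sum_{i<j}w_{ij}y_iy_j,\qquad w_{ij}\ge0 .$$

Below, $\mathcal F$ is always one of these classes.

Pairwise models can enforce constraints. The conditions $y_i=1$, $y_i=0$, $y_i\le y_j$, $y_iy_j=0$ and $|y|=s$ have the nonnegative integer penalties

$$1-y_i,\qquad y_i,\qquad y_i(1-y_j),\qquad y_iy_j,\qquad(|y|-s)^2 .$$

Given a satisfiable list of such conditions, call a vector *valid* if it meets all of them. Subtracting a large multiple of the total penalty from $f$ leaves its values on valid vectors unchanged and makes every maximizer and every response valid. This operation preserves $\mathcal F_2$. For conditions of the first three kinds, it also preserves $\mathcal F_2^+$.

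## 4. Worst-Case Regret

The function $\tilde L$ is nonnegative, convex and piecewise linear, so it attains its minimum on every nonempty polyhedron.

**Definition 1.** *The worst-case regret $W(\mathcal F)$ is the supremum of $\mathrm{Reg}(h(f))$ over all distributions $P$ and all minimizers $f$ of $\tilde L$ in $\mathcal F$.*

In this notation, the counterexample of Dembczyński et al. (2013, Theorem 2) shows that $W(\mathcal F_1)$, $W(\mathcal F_2^+)$ and $W(\mathcal F_m)$ are positive.

Statements about all minimizers extend to all minimizing sequences. Indeed, the functions in $\mathcal F$ that are maximized at a given $h$ form a polyhedron. If it contains no minimizer, then $\tilde L$ is bounded away from its minimum there.

Our basic tool is the usual moment-matching dual of max-margin learning (Taskar et al., 2003). For $\mathcal F_m$, it is the optimal transport formula of Nowak-Vila et al. (2022). A *certificate* for $f\in\mathcal F$ is a random pair $(Y,Y')$ with $Y\sim P$ such that

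- (C1) $Y'$ is almost surely a response to $Y$;
- (C2) $\mathbb Eg(Y')\ge\mathbb Eg(Y)$ for all $g\in\mathcal F$, with equality for $g=f$.

For $\mathcal F_t$, condition (C2) says that all moments of order at most $t$ agree.

**Lemma 1.** *A function $f\in\mathcal F$ is a minimizer if and only if it has a certificate. In that case $\tilde L(f)=1-\mathbb EF(Y,Y')$, and the same pair is a certificate for every minimizer.*

*Proof.* Given a certificate for $f$, every $g\in\mathcal F$ satisfies

$$\tilde L(g)\ge1-\mathbb EF(Y,Y')+\mathbb Eg(Y')-\mathbb Eg(Y)\ge1-\mathbb EF(Y,Y').$$

Equality holds throughout exactly when the pair is a certificate for $g$. This proves everything except the existence of certificates.

The subgradients of $\tilde L$ at $f$ are the functionals $v(g)=\mathbb Eg(Y')-\mathbb Eg(Y)$ with $(Y,Y')$ satisfying (C1). At a minimizer, one of them has $v(g-f)\ge0$ for all $g\in\mathcal F$. Since $\mathcal F$ is a convex cone, this gives (C2). □

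A first consequence is a lower bound shared by all classes.

**Lemma 2.** *For each of the classes above, $W(\mathcal F)\ge\rho_\beta$.*

*Proof.* For small $\varepsilon>0$, let $P(\{1\})=P(\{2\})=\frac12-\varepsilon$ and $P(\emptyset)=2\varepsilon$. Give mass $\frac12-2\varepsilon$ to each of the pairs $(\{1\},\{2\})$ and $(\{2\},\{1\})$. Give mass $\varepsilon$ to each of the four ordered pairs consisting of $\emptyset$ and one of these singletons. Then $Y'\sim P$ and $F(Y,Y')=0$, so this is a certificate for $f=0$.

Let $f$ be any minimizer. Condition (C1) for the pairs $(\{2\},\emptyset)$ and $(\emptyset,\{1\})$ gives $f(\emptyset)\ge f(\{1\})\ge f(h)$ for all $h\neq\emptyset$. Thus $h(f)=\emptyset$. Comparison with $\{1,2\}$ shows that its regret is at least $(1-2\varepsilon)\rho_\beta-2\varepsilon$. □

For large $m$, no other prediction rule avoids this bound. Swapping the two outcomes certifies $f=0$ for the uniform distribution on any two singletons. Whatever is predicted from $f=0$ either misses two labels or has at least $m-1$ labels. Its regret on one of these distributions is thus at least $\rho_\beta-(1+b)/(m-1)$.

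## 5. Decomposable Scoring Functions

For RML, the $F_\beta$-measure in the margin has essentially no effect on the limiting prediction.

**Theorem 1.** *Let $f$ minimize $\tilde L$ in $\mathcal F_1$, and let $p_i=P(Y_i=1)$. Then $p_i\ge1/2$ for $i\in h(f)$ and $p_i\le1/2$ for $i\notin h(f)$. In other words, $h(f)$ minimizes the expected Hamming loss. Moreover, $W(\mathcal F_1)=\rho_\beta$.*

*Proof.* We have $h:=h(f)=\{i:w_i>0\}$. Take a certificate, so that $\mathbb EY_i'=p_i$.

Suppose that $w_i>0$ and $y_i=y'_i=0$. Adding $i$ to $y'$ increases $f$ and does not increase $F(y,y')$, so $y'$ is not a response. Hence $Y_i+Y'_i\ge1$, and $p_i\ge1/2$.

Suppose that $w_i\le0$ and $y_i=y'_i=1$. Removing $i$ from $y'$ does not decrease $f$. It strictly decreases $F(y,y')$, because $|y\cap y'|<b|y|+|y'|$. Hence $Y_i+Y_i'\le1$, and $p_i\le1/2$.

By Lemma 2, it remains to prove $\mathrm{Reg}(h)\le\rho_\beta$. Let $h^*$ be a Bayes prediction and $k=|h^*|$. If $k=0$, then either $h=h^*$ or $P(\emptyset)\le1/2$, and we are done. For $k\ge1$, define

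$$x(y)=\begin{cases}|y\cap(h^*\setminus h)|/k,&|h|\le k,\\[2pt] \big(|y\cap h^*|/k-|y\cap h|/|h|\big)_+,&|h|>k.\end{cases}$$

In the first case, $\mathbb Ex(Y)\le1/2$ because the labels outside $h$ have $p_i\le1/2$. In the second case, the same bound follows from $x(y)\le1-|y\cap h|/|h|$.

For $y\ne\emptyset$, use $b|y|+|h|\le b|y|+k$ in the first case and $b|y|/|h|\le b|y|/k$ in the second. Since $x(y)\le|y|/k$, we obtain

$$F(y,h^*)-F(y,h)\le\frac{(1+b)\,x(y)}{1+b|y|/k}\le\frac{(1+b)\,x(y)}{1+b\,x(y)}.$$

This also holds for $y=\emptyset$, where $F(y,h^*)=0$. The last expression is increasing and concave in $x(y)$, and it equals $\rho_\beta$ at $1/2$. Jensen's inequality completes the proof. □

Thus RML has the same population target as binary relevance. Its empirical gains over that baseline must stem from other sources, such as finite samples or a restricted dependence on the features. The theorem uses our tie rule, under which labels of weight zero are not predicted. Theorems 2 and 3 and the upper bound of Theorem 4 hold for every tie rule.

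## 6. Assortative Pairwise Interactions

Adding the interactions of SML destroys the guarantee of Theorem 1.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $m$, there is a distribution $P$ under which every maximizer of every minimizer of $\tilde L$ in $\mathcal F_2^+$ has regret at least $1-\varepsilon$.*

*Proof.* We construct a function and a certificate for it. One pair in the certificate will force every minimizer to predict far too many labels.

*Labels.* Fix an integer $k\ge1$, put $n=k+2k^2+4$, and take an even $N>6n\max\{1,1/b\}$. The integer $D$ is chosen last. We use

- a core of $k$ labels;
- two groups, each consisting of two *trigger* labels and one block of $k^2$ labels;
- $N$ *noise* blocks of $D$ labels each.

A vector is valid if the core is on, each block is entirely on or entirely off, the block of a group is on only if both its triggers are on, and all remaining labels are off. These conditions are of the first three kinds in Section 3.

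For a valid $y$, let $j(y)$ be the number of noise blocks that are on. Let $u(y)\in\{0,\dots,6\}$ count the triggers and group blocks that are off. Both are affine functions of $y$ once a representative label is chosen in each block. Put

$$q(j)=(k+2)(j-1)(N-j)+\Big(k+\frac{11}6\Big)\frac{j-1}{N-1}.$$

Then $q(0)<-1$, $q(1)=0$, $q(N)=k+\frac{11}6$, and $q(j)>k+2$ for $1<j<N$. Let $f$ be

$$-\frac{1+b}{D}\Big(\frac{u(y)}3+q(j(y))\Big)$$

minus a large multiple of the penalty. The leading coefficient of $q$ is negative, so $f\in\mathcal F_2^+$.

*The pair.* A group is in state $\bot$ if it is entirely off, and in state $\top$ if it is entirely on. It is in state $\circ$ if exactly one trigger is on. We describe a valid vector by the two states and by $j$. Draw $(Y,Y')$ from the following table with probabilities proportional to the weights, and let $P$ be the law of $Y$.

| Row | $Y$ | $Y'$ | Weight |
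|---|---|---|---|
| 1 | $(\circ,\circ,0)$ | $(\circ,\circ,1)$ | $N^2-8(N-1)$ |
| 2 | $(\top,\circ,0)$ | $(\bot,\circ,1)$ | $4(N-1)$ |
| 3 | $(\circ,\top,0)$ | $(\circ,\bot,1)$ | $4(N-1)$ |
| 4 | $(\top,\top,0)$ | $(\top,\top,N)$ | $N-1$ |
| 5 | $(\bot,\bot,N/2)$ | $(\top,\top,0)$ | $4(N-1)$ |
| 6 | $(\top,\top,N)$ | $(\top,\top,0)$ | $1$ |

In a group in state $\circ$, the vector $Y$ contains a uniformly chosen trigger and $Y'$ contains the other one. Noise blocks are chosen uniformly, and all choices are independent.

*Condition (C1).* A response to $y$ is a valid $y'$ that minimizes the cost

$$\frac D{1+b}F(y,y')+\frac{u(y')}3+q(j'),\qquad j'=j(y').$$

The number of valid vectors does not depend on $D$. So for large $D$, every response minimizes the limit of this cost as $D\to\infty$. Let $o\in[k,n]$ be the number of labels shared by $y$ and $y'$ outside the noise blocks.

In rows 1–4, the limit is $o/j'+u(y')/3+q(j')$. It is infinite for $j'=0$ and exceeds $k+2$ for $1<j'<N$. Two values of $j'$ remain.

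- For $j'=1$, the core contributes $k$. A group of $y$ in state $\circ$ contributes at least $2/3$, with equality only when $y'$ has the opposite trigger alone. A group in state $\top$ contributes at least 1, with equality only when $y'$ has state $\bot$. The least costs in rows 1–4 are thus $k+\frac43$, $k+\frac53$, $k+\frac53$ and $k+2$.
- For $j'=N$, we have $0<o/N<1/6$. The unique best choice is $(\top,\top,N)$, and its cost lies strictly between $k+\frac{11}6$ and $k+2$.

In rows 5 and 6, the limit for $j'=0$ is $o/(b\,j(y))+u(y')/3+q(0)$, whose first term is below $1/3$. The unique best choice is $(\top,\top,0)$, and its cost is negative. All costs with $j'\ge1$ are nonnegative.

The table therefore lists exactly the minimizers of the limiting cost. They are unique apart from the choice of the noise block in rows 1–3, and these choices tie for every $D$ by symmetry. This proves (C1) for large $D$.

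*Condition (C2).* Each group has the same law under $Y$ and $Y'$. The weighted sums of $j$ and $j^2$ are $2N^2-N$ and $N^3$ in both columns. Consequently, all first moments agree, and so do the second moments within a group, among noise labels, and for pairs involving the core. In particular, $\mathbb Ef(Y')=\mathbb Ef(Y)$.

It remains to show $\mathbb EY_i'Y_l'\ge\mathbb EY_iY_l$ for two kinds of pairs.

- Let $i$ and $l$ lie in different groups. Rows 1, 4 and 6 contribute equally to both sides. In passing from $Y$ to $Y'$, rows 2 and 3 each lose weight at most $2(N-1)$, while row 5 gains $4(N-1)$.
- Let $i$ lie in a group and $l$ in a noise block. Both are on with weight 1 under $Y$, and with weight at least $N-1$ under $Y'$.

Thus $(Y,Y')$ is a certificate.

*Regret.* Let $g$ be any minimizer, and let $(y,y')$ be the pair in row 6. Here $y'\subset y$ and $|y'|=n$, so $F(y,h)<F(y,y')$ whenever $|h|<n$. By Lemma 1, $y'$ is a response to $y$ under $g$. Hence $g(h)<g(y')$ for all such $h$, and every maximizer of $g$ has at least $n$ labels.

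In row 1 we have $|Y|=k+2$. By (1), such a maximizer scores at most $\kappa(k+2)/n$ there, while the core scores at least $k/(k+2)$. Row 1 has probability $1-O(1/N)$. The regret therefore exceeds $1-\varepsilon$ when $k$ is large. □

## 7. Interactions of Low Order

Dropping the sign constraints and moderately raising the order does not help. The reason is that a low-degree polynomial cannot distinguish a frequent small label set, accompanied by rare large ones, from a mixture of large sets only.

The next lemma makes this precise. It combines the symmetrization of Minsky & Papert (1969) with divided differences at square nodes. Špalek (2008) used such nodes to certify the $\sqrt m$ lower bound of Nisan & Szegedy (1994) on the approximate degree of OR.

**Lemma 3.** *Let $K,D,t$ be positive integers, and let $Z$ be a set of at least $D(K+1)t^2$ labels with $1\notin Z$. There are nonnegative measures $\mu,\nu$ on the sets $\{1\}\cup S$ with $S\subseteq Z$ and $|S|\ge D$, of total masses $\eta<4/K$ and $1+\eta$, such that*

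$$f(\{1\})+\int f\,d\mu=\int f\,d\nu\qquad\text{for all } f\in\mathcal F_t. \tag{3}$$

*Proof.* The average of $f(\{1\}\cup S)$ over $S\subseteq Z$ with $|S|=z$ is a polynomial $g(z)$ of degree at most $t$, as one checks on monomials. Put $M=K+1$. The divided difference of $g$ at the $t+2$ nodes $0$, $D$ and $DMi^2$ ($1\le i\le t$) vanishes. After normalization, this reads

$$g(0)+c_0\,g(D)+\sum_{i=1}^tc_i\,g(DMi^2)=0 .$$

The coefficients do not depend on $g$, and their signs alternate, so $c_0<0$. For $i\ge1$,

$$|c_i|=\frac1{Mi^2-1}\prod_{\substack{1\le l\le t\\ l\ne i}}\frac{l^2}{|i^2-l^2|}=\frac{2\,(t!)^2}{(Mi^2-1)(t-i)!\,(t+i)!}\le\frac2{Ki^2}.$$

Spread each positive coefficient uniformly over the sets of the corresponding size to obtain $\mu$. Do the same with the absolute values of the negative coefficients to obtain $\nu$. Then $\eta\le\pi^2/(3K)<4/K$, and taking $f=1$ gives the mass of $\nu$. □

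**Theorem 3.** *There is a constant $C_\beta$ with the following property. For all $2\le t\le m$, there is a distribution $P$ under which every maximizer of every minimizer of $\tilde L$ in $\mathcal F_t$ has regret at least*

$$1-C_\beta\,(t^2/m)^{1/3}.$$

*Proof.* Let $K\ge8$ be an integer, $R=\lceil\kappa K^2\rceil$ and $D=\lceil4\kappa R\rceil$. Suppose that $m\ge R+D(K+1)t^2$. Put

$$A_0=\{1\},\qquad A_1=\{1,\dots,K\},\qquad A_2=\{1,\dots,R\},\qquad F_{ij}=F(A_i,A_j).$$

The definition of $F$ gives $F_{02}\le\min\{F_{01},F_{12}\}$, and (1) gives $F_{21}\le1/K\le F_{01}$.

Apply Lemma 3 with $Z=\{R+1,\dots,m\}$, and let $P$ be proportional to

$$w=\delta_{A_0}+\mu+\Big(\eta+\frac1K\Big)\delta_{A_1}+\frac1K\,\delta_{A_2}.$$

Minimizing $\tilde L$ is equivalent to minimizing

$$V(f)=\sum_yw(y)\Big[\max_{y'}\{f(y')-F(y,y')\}-f(y)\Big].$$

*A competitor.* Impose the conditions $y_1=1$, $y_2=\dots=y_K$, $y_{K+1}=\dots=y_R$, $y_R\le y_K$, and $y_Ky_i=0$ for $i\in Z$. The valid vectors are $A_1$, $A_2$ and the sets $\{1\}\cup S$ with $S\subseteq Z$. Let $f_0\in\mathcal F_2$ be $F_{01}(y_K-y_R)+F_{02}\,y_R$ minus a large multiple of the penalty. On the three kinds of valid vectors, it takes the values $F_{01}$, $F_{02}$ and 0.

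The bracket in $V(f_0)$ is then at most

- $0$ for $y=A_0$;
- $F_{01}$ on the support of $\mu$;
- $-F_{01}$ for $y=A_1$;
- $F_{01}-F_{21}-F_{02}$ for $y=A_2$.

Summing with the weights $w$ gives

$$V(f_0)\le-\frac{F_{21}+F_{02}}K. \tag{4}$$

*Any minimizer.* Let $f$ be a minimizer and $h$ a maximizer of $f$. We bound each maximum in $V(f)$ from below by an average over the following choices of $y'$:

- send mass $1/K$ of $A_0$ to $A_2$;
- distribute the rest of $A_0$ and all of $A_1$, of total mass $1+\eta$, according to $\nu$;
- send $\mu$ to $A_1$;
- send $A_2$ to $h$.

By (3), the values of $f$ add up to $(f(h)-f(A_1))/K\ge0$. The pairs in the second and third items have total mass $1+2\eta\le2$. In each of them, the two sets share only label 1, and one set has more than $D$ labels. So $F\le\kappa/D$ on these pairs, and

$$V(f)\ge-\frac{F_{02}+F(A_2,h)}K-\frac{2\kappa}D .$$

Combining this with $V(f)\le V(f_0)$, (4) and (1), we get

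$$\frac{\kappa|h|}R\ge F(A_2,h)\ge F_{21}-\frac{2\kappa K}D\ge\frac K{2R}.$$

Hence $|h|\ge K/(2\kappa)$, and $F(A_0,h)\le2\kappa^2/K$. Since $P(A_0)\ge1-10/K$, comparison with the prediction $A_0$ yields

$$\mathrm{Reg}(h)\ge1-\frac{20+2\kappa^2}{K}.$$

The construction needs at most $C'K^3t^2$ labels, where $C'$ depends only on $\beta$. Take $K=\lfloor(m/(C't^2))^{1/3}\rfloor$. If this is less than 8, the claim is trivial for a large enough $C_\beta$. □

## 8. Interactions of High Order

We now show that the scale $\sqrt m$ in Theorem 3 is the right one, and we compute the regret beyond it.

For $\beta=1$ and $t=m$, the upper bound $2/3$ can also be deduced by combining the transport formula with the relaxed triangle inequality of Gragera & Suppakitpaisarn (2018). To obtain the sharp constant for all $\beta$, and to treat $t<m$, we reduce the problem to one about scalar random variables.

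For $u,v\ge0$, define

$$\Phi(u,v)=\frac{(1+b)uv}{u+bv},\qquad\Phi(0,0)=0 .$$

This function is continuous, nondecreasing in both arguments, and $(1+b)$-Lipschitz in $v$. It is supermodular, since $\partial_u\partial_v\Phi=2b(1+b)uv/(u+bv)^3\ge0$. Put

$$\lambda=\partial_u\Phi(2,1)=\frac{b\,\rho_\beta}{2+b},\qquad \omega(u)=\Phi(u,1)-\lambda(u-1)_++\lambda[\![u=0]\!].$$

On $(0,\infty)$, the function $\omega$ is concave with $\omega'(2)=0$. Also, $\omega(0)=\lambda\le\rho_\beta$. Therefore

$$\omega(u)\le\omega(2)=2\rho_\beta-\lambda\qquad\text{for all } u\ge0. \tag{5}$$

**Lemma 4.** *For all $u,v\ge0$,*

$$\omega(u)+\omega(v)-\Phi(u,v)-\Phi(v,u)\le2\rho^*_\beta .$$

*Proof.* Assume $u\ge v$. If $v=0$, the claim follows from (5). If $v>0$ and $u\ge1$, then $\Phi(v,u)\ge\Phi(v,1)\ge\omega(v)$, and (5) applies again.

Now let $0<v\le u\le1$, and put $s=1/u$ and $s'=1/v$. The left-hand side equals $(1+b)(A-B)$, where

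$$A=p+p',\quad p=\frac1{1+bs},\quad p'=\frac1{1+bs'},\quad B=\frac1{bs+s'}+\frac1{bs'+s}.$$

If $A\le1/(1+b)$, it is at most $1<2\rho_\beta$. Otherwise, keep $A$ fixed and let $p$ range over $[A/2,\,1/(1+b)]$. Along this path, $z=s+s'=(A/(pp')-2)/b$ is strictly increasing. Direct calculation gives

$$b^2ss'=\Big(\frac1A-1\Big)bz+\frac2A-1,\qquad\frac{1+b}B=bz+(1-b)^2\,\frac{ss'}z .$$

Since $A<2$, it follows that $1/B$ is convex in $z$. Hence $B$ is smallest at an endpoint of the path.

One endpoint has $u=1$ and has already been treated. The other has $s=s'$, where the left-hand side is twice

$$\frac{1+b}{1+bs}-\frac1s. \tag{6}$$

Because $1+b=(\sqrt{\sigma_\beta}+\beta)^2$, the Cauchy–Schwarz inequality gives $(1+b)/(1+bs)\le\sigma_\beta+1/s$. Thus (6) is at most $\sigma_\beta$, with equality at $s=1+\sqrt{1+b}/\beta$. □

We shall also use three classical facts.

- *Jackson's theorem* (Cheney, 1966). A $2\pi$-periodic function with Lipschitz constant $\ell$ is within uniform distance $\pi\ell/(2t)$ of a trigonometric polynomial of degree at most $t-1$.
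- *Kantorovich–Rubinstein duality* (Villani, 2003). Suppose that the expectations of every 1-Lipschitz function under two finitely supported laws on $\mathbb R$ differ by at most $\varepsilon$. Then the laws have a coupling with expected distance at most $\varepsilon$.
- *The rearrangement inequality* (Lorentz, 1953). If $\Phi$ is continuous and supermodular, and bounded variables $T,T''$ have the same quantile function $Q$, then $\mathbb E\Phi(T,T'')\ge\int_0^1\Phi(Q(x),Q(1-x))\,dx$.

**Theorem 4.** *Put $\varepsilon_t=9\sqrt m/t$ for $t<m$, and $\varepsilon_m=0$. For every $P$, every $f\in\mathcal F_t$ and every maximizer $h$ of $f$,*

$$\mathrm{Reg}(h)\le\rho^*_\beta+(1+b)\,\varepsilon_t+\Big(\tilde L(f)-\min_{\mathcal F_t}\tilde L\Big).$$

*Conversely, $W(\mathcal F_t)\ge\rho_\beta^*-o(1)$ as $m\to\infty$, uniformly over $2\le t\le m$.*

*Proof.* Let $(Y,Y')$ be a certificate for a minimizer, and let $h^*$ be a Bayes prediction. By (2) and Lemma 1, the upper bound follows from

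$$\mathbb EF(Y,h^*)-\mathbb EF(Y,Y')\le\rho^*_\beta+(1+b)\varepsilon_t. \tag{7}$$

*Step 1: comparing $Y$ and $Y'$.* Let $g$ be a Lipschitz function on $[0,m]$ with $\sqrt s\,|g'(s)|\le2\sqrt2$ almost everywhere. Substitute $s=m(1-\cos\theta)/2$. Since $|ds/d\theta|\le\sqrt{ms}$, we obtain an even periodic function with Lipschitz constant $2\sqrt{2m}$.

Take the even part of its Jackson approximation. This is a polynomial in $s$ of degree at most $t-1$ that is within $\pi\sqrt{2m}/t$ of $g$. Moments of order at most $t$ agree, and $2\sqrt2\,\pi<9$. Therefore, for every label $i$,

$$\big|\mathbb Eg(|Y|)-\mathbb Eg(|Y'|)\big|\le\varepsilon_t,\qquad\big|\mathbb E[Y_ig(|Y|)]-\mathbb E[Y_i'g(|Y'|)]\big|\le\varepsilon_t. \tag{8}$$

For $t=m$, these bounds hold because $Y$ and $Y'$ have the same law.

*Step 2: the case $h^*=\emptyset$.* Let $p=P(\emptyset)$ and $p'=\Pr(Y'=\emptyset)$. Taking $g(s)=(1-s)_+$ in (8) gives $|p-p'|\le\varepsilon_t$. Since $\mathbb EF(Y,Y')\ge(p+p'-1)_+$, the left-hand side of (7) is at most $\min\{p,1-p'\}\le\frac12+\varepsilon_t$. This proves (7).

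*Step 3: reduction to scalars.* Let $k=|h^*|\ge1$, and draw $I$ uniformly from $h^*$, independently of $(Y,Y')$. Put $U=k/|Y|$ if $I\in Y$, and $U=0$ otherwise. Let $T=\min\{U,2\}$, and define $U'$ and $T'$ from $Y'$ in the same way. Counting only the common labels that lie in $h^*$, we get

$$F(Y,Y')\ge\mathbb E_I\Phi(U,U')\ge\mathbb E_I\Phi(T,T'). \tag{9}$$

We also have $F(Y,h^*)=\mathbb E_I\Phi(U,1)$. With $a=|Y\cap h^*|/k$, the inequality $|Y|\ge ak$ gives

$$\mathbb E_I(U-1)_+\le1-a=\Pr\nolimits_I(U=0).$$

Together with (5), this yields

$$F(Y,h^*)\le\mathbb E_I\,\omega(U)\le\mathbb E_I\,\omega(T). \tag{10}$$

*Step 4: rearrangement.* Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then $\psi(T)=Y_I\,g(|Y|)$, where $g(s)=\psi(\min\{2,k/s\})$ and $g(0)=\psi(2)$. The function $g$ is constant on $[0,k/2]$. Beyond that interval, $\sqrt s\,|g'(s)|\le ks^{-3/2}\le2\sqrt2$.

By (8), $|\mathbb E\psi(T)-\mathbb E\psi(T')|\le\varepsilon_t$. On an enlarged probability space, there is thus a variable $T''$ with the law of $T$ and with $\mathbb E|T'-T''|\le\varepsilon_t$. The rearrangement inequality, the symmetry $x\leftrightarrow1-x$ and Lemma 4 give

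$$\mathbb E\Phi(T,T')+(1+b)\varepsilon_t\ge\mathbb E\Phi(T,T'')\ge\int_0^1\Phi(Q(x),Q(1-x))\,dx\ge\mathbb E\,\omega(T)-\rho^*_\beta .$$

With (9) and (10), this proves (7).

*Step 5: the lower bound.* Lemma 2 gives $\rho_\beta$, so it suffices to approach $\sigma_\beta$. Fix a rational $s>1$ and an integer $n\ge2$. Take a core of $k$ labels and $n$ disjoint blocks of $(s-1)k$ further labels each, with $k$ chosen to make this an integer. Let $P$ be uniform on the $n$ unions of the core with one block.

These unions are exactly the vectors of size $sk$ that contain the core, are constant on each block, and vanish elsewhere. Let $f\in\mathcal F_2$ be a large negative multiple of the corresponding penalty. The responses to an outcome are then the other outcomes. A cyclic shift of the outcomes is therefore a certificate for $f$ in every $\mathcal F_t$ with $t\ge2$.

The prediction $h(f)$ is one of the outcomes, and its expected $F_\beta$-measure is at most $1/s+1/n$. The core achieves $(1+b)/(1+bs)$. So the regret is at least the value of (6) minus $1/n$, which can be made arbitrarily close to $\sigma_\beta$. The number of labels used does not depend on $t$. □

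Collecting the results gives the following picture.

**Corollary 1.** *Fix $\beta>0$, let $m\to\infty$, and let $t=t(m)\le m$. Then $W(\mathcal F_2^+)\to1$, and*

$$W(\mathcal F_t)\to\begin{cases}\rho_\beta,&t=1,\\ 1,&t\ge2\text{ and } t/\sqrt m\to0,\\ \max\{\rho_\beta,\sigma_\beta\},&t/\sqrt m\to\infty.\end{cases}$$

*If $\beta\ge1/3$, then $W(\mathcal F_1)=W(\mathcal F_m)=(1+\beta^2)/(2+\beta^2)$ for every $m\ge2$.*

## 9. Conclusion

We have replaced the qualitative inconsistency of SSVMs for the $F_\beta$-measure by sharp values of the worst-case regret. For $F_1$, the regret is $2/3$ without label interactions and tends to 1 with pairwise or other low-order interactions. It returns to $2/3$ when the order grows faster than $\sqrt m$. By comparison, the plug-in rule of Dembczyński et al. (2013) has limiting regret zero with $m^2+1$ parameters.

These results concern worst-case distributions at the population level and make no claim about typical data. The exact regret for $t=\Theta(\sqrt m)$ and the true speed of convergence to 1 in Theorems 2 and 3 remain open.
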